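# A short convergence proof for the universal split preconditioner of invertible accretive systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A=L+V$ be an accretive, possibly unbounded, operator on a Hilbert space, with a bounded inverse and $\|V\|<1$. Vettenburg and Vellekoop showed that the preconditioner $\Gamma=(L+I)(I-V)^{-1}\alpha^{-1}$ is invertible and gives $\|I-\Gamma^{-1}A\|<1$ for all step sizes $0<\alpha<\alpha_{\max}$, where $\alpha_{\max}>1$ is explicit. We give a shorter proof of this theorem at full strength. A single square is expanded, and each of the three assertions is read from it at one value of a real parameter. The only tool is the Neumann series. The same expansion shows that $\alpha_{\max}$ is sharp. For complex Hilbert spaces, we also give a short proof that no other preconditioner of the form $P(L+I)^{-1}Q+R$, with bounded $P,Q,R$ depending only on $V$, works for all such $A$.

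## 1. Introduction

Wave and diffusion problems often lead to linear systems $Ax=y$ so large that only a few vectors can be stored. The fixed-point iteration suits this setting, provided that a preconditioner $\Gamma$ can be found that is cheap to invert and makes $I-\Gamma^{-1}A$ a contraction.

Several constructions are known for dissipative problems. The iterative-dissipative method derives a contracting integral equation for Maxwell's equations from energy conservation [1]. Shift splitting applies to matrices with a positive definite Hermitian part, at the price of inverting a shift of the full matrix [2]. The convergent Born series needs only the inverse of a homogeneous problem. It was introduced for the Helmholtz equation [3], extended to anisotropic electromagnetic media [4], and recently analysed for self-adjoint backgrounds by means of the Cayley transform [5].

Vettenburg and Vellekoop [6] brought shift splitting and the convergent Born series under one theorem. It covers every invertible accretive operator and every splitting $A=L+V$ with $\|V\|<1$, and it underlies later solvers for domain decomposition [7] and acoustics [8]. Their proof is the only one of the general statement that we know. It passes through two lemmas, an intermediate theorem and a corollary, and it appeals to a lemma of Lumer and Phillips [9] and to the Hahn–Banach theorem.

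Here, we prove the same theorem from one identity and the Neumann series. No auxiliary lemma is needed, and the invertibility of the preconditioner is obtained from the same inequality as the contraction.

Section 2 states the theorem and describes the mechanism behind it. Section 3 compares the argument with earlier ones, and Section 4 concludes. The complete proof is Appendix A.1. The rest of the Appendix treats sharpness and uniqueness, and is not needed for the main theorem.

## 2. The preconditioned system

We use the conventions of [6]. Operators act on a Hilbert space $\mathcal H\neq\{0\}$, whose inner product is linear in its second argument. Bounded operators are defined on all of $\mathcal H$. An operator $T$ is *invertible* if it maps its domain $D(T)$ bijectively onto $\mathcal H$ and has a bounded inverse. It is *accretive* if $\Re[T]\ge0$, where

$$\Re[T]:=\inf\{\Re\langle x,Tx\rangle : x\in D(T),\ \|x\|=1\}.$$

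In a splitting $A=L+V$ with $V$ bounded, $D(L)=D(A)$. We abbreviate

$$B:=I-V,\qquad K:=A^{-1}+B^{-1},\qquad \alpha_{\max}:=2\Re[K].$$

**Theorem 1** (Vettenburg and Vellekoop [6]). *Let $A=L+V$ be invertible and accretive, with $\|V\|<1$. Then $\alpha_{\max}\ge 2/(1+\|V\|)>1$. For $0<\alpha<\alpha_{\max}$, the operator $L+I$ and the preconditioner*

$$\Gamma:=(L+I)(I-V)^{-1}\alpha^{-1}$$

*are invertible, and*

$$\|I-\Gamma^{-1}A\|^2\le 1-\frac{\alpha(\alpha_{\max}-\alpha)}{\|K\|^2}<1. \tag{1}$$

*Proof.* See Appendix A.1. ∎

The two explicit bounds are not part of the statement in [6], although they can be found in its analysis of the convergence rate. Here they come out of the proof at no extra cost. Theorem 2 (Appendix) shows that contractivity fails for $\alpha\ge\alpha_{\max}$, and Theorem 3 (Appendix) addresses uniqueness.

### 2.1. Splitting of the error

The mechanism is easiest to see for $\alpha=1$. The error of the current estimate can be written as $u+w$ with $Au=w-Vw$. One iteration leaves $u$ alone and multiplies $w$ by $V$. The squared error therefore drops by

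$$\|u+w\|^2-\|u+Vw\|^2=2\Re\langle u,Au\rangle+\big(\|w\|^2-\|Vw\|^2\big).$$

Each hypothesis of Theorem 1 controls one term. The first is non-negative because $A$ is accretive, and the second because $\|V\|<1$.

### 2.2. Implementation

The algorithm of [6] avoids applying $A$ by iterating

$$x\leftarrow x+\alpha B\big[(L+I)^{-1}(Bx+y)-x\big]. \tag{2}$$

Appendix A.1 shows that $L+I=AKB$, and that $M:=I-\alpha K^{-1}$ obeys the bound (1) on all of $\mathcal H$. Since

$$B-B(L+I)^{-1}B=B-K^{-1}A^{-1}B=K^{-1}(K-A^{-1})B=K^{-1},$$

iteration (2) is $x\leftarrow Mx+\alpha K^{-1}A^{-1}y$. Under the hypotheses of Theorem 1, it thus converges monotonically to $A^{-1}y$ from any starting vector, whether or not that vector lies in $D(A)$.

## 3. Discussion

### 3.1. Comparison with the original proof

The table lists what each assertion of Theorem 1 rests on.

| Assertion | Proof in [6] | Present proof |
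|---|---|---|
| $\alpha_{\max}>1$ | Lemmas 1 and 2 applied to $B$; accretivity of $A^{-1}$ | Eq. (4) at $t=1$ |
| Invertibility | Lumer–Phillips lemma for $A+B$; Hahn–Banach extension | Eq. (4) at large $t$ |
| Contraction | Lemmas 1 and 2 applied to $\Gamma^{-1}A$; Theorem 2 | Eq. (4) at $t=\alpha$ |

The operator $K$ is taken from [6], and expanding a square is also the computation behind Lemma 1 there. The saving comes from the order of the argument. In [6], the operator $A+B$ is inverted first, and the norm of $I-\Gamma^{-1}A$ is then converted into a condition on $K$. We start from $K$, which is bounded and available before $A+B$ has been inverted. The conversion lemmas and the separate existence theory then drop out.

This order also makes explicit why $L+I$ is surjective. For unbounded operators, a positive real part is not enough: $d/dr+I$ with domain $H^1_0(0,1)$ has real part $1$, yet its range is orthogonal to $e^r$. The invertibility of $A$ must be used, and it enters through the factorisation $\alpha\Gamma=AK$.

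### 3.2. Comparison with other arguments

The analyses in [3] and [5] express the iteration through a unitary operator and estimate the resulting terms separately. They rely on a self-adjoint background and a potential that acts by multiplication, neither of which is assumed in Theorem 1.

The individual devices used below are classical. Obtaining a contraction from an energy balance is the idea of [1], and the comparison of $\|Kz\|$ with $\|Kz-tz\|$ is a form of Kellogg's lemma [10]. The step at large $t$ is Zarantonello's contractive averaging [11], familiar from proofs of the Lax–Milgram lemma. The operator $K^{-1}$ is the parallel sum of $A$ and $B$ [12]. All that we use of these ideas is proved in place.

For uniqueness, the question and the test operators that are multiples of $I$ come from [6]. We replace the Schur bases, Givens rotations and entrywise expansions used there by one family of rank-one operators.

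## 4. Conclusion

For an invertible accretive $A=L+V$ with $\|V\|<1$, the admissible step sizes, the existence of the preconditioner and the strict contraction all follow from the expansion of $\|Kz-tz\|^2$. The theorem remains that of Vettenburg and Vellekoop. Its proof is the same for matrices and for unbounded operators, and requires nothing beyond the Neumann series.

## Appendix – Proofs of convergence and uniqueness

We use the Neumann series in its usual form: a bounded operator $T$ with $\|I-T\|<1$ is invertible.

### A.1. Convergence of the fixed-point iteration

*Proof of Theorem 1.* Since $\|V\|<1$, the operator $B$ is invertible and $K$ is bounded. We have

$$\alpha\Gamma=(A+B)B^{-1}=AK, \tag{3}$$

with equal domains because $Kz-B^{-1}z=A^{-1}z$ always lies in $D(A)$. For every unit vector $z$ and every $t>0$, expanding the square gives

$$\|Kz\|^2-\|Kz-tz\|^2=t\big(2\Re\langle z,Kz\rangle-t\big)\ \ge\ t(\alpha_{\max}-t). \tag{4}$$

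**Step 1: $t=1$.** Put $u=A^{-1}z$ and $w=B^{-1}z$, so that $Au=z=w-Vw$ and $\|w\|\ge1/(1+\|V\|)$. Then $Kz=u+w$ and $Kz-z=u+Vw$, and the equality in (4) reads

$$2\Re\langle z,Kz\rangle-1=2\Re\langle u,Au\rangle+\|w\|^2-\|Vw\|^2\ \ge\ \frac{1-\|V\|^2}{(1+\|V\|)^2}.$$

Hence $\alpha_{\max}\ge2/(1+\|V\|)>1$.

**Step 2: $t>\|K\|^2/\alpha_{\max}$.** By (4),

$$\|I-K/t\|^2\le 1-\frac{t\alpha_{\max}-\|K\|^2}{t^2}<1,$$

so $K$ is invertible. By (3), so are $\Gamma$ and $L+I=AKB$, and $\Gamma^{-1}A=\alpha K^{-1}$ on $D(A)$.

**Step 3: $t=\alpha$.** The operator $M=I-\alpha K^{-1}$ maps $Kz$ to $Kz-\alpha z$. By (4) and $\|Kz\|\le\|K\|$,

$$\|MKz\|^2\le\Big(1-\frac{\alpha(\alpha_{\max}-\alpha)}{\|K\|^2}\Big)\|Kz\|^2 .$$

Every vector is a multiple of some $Kz$, which proves (1). ∎

### A.2. Sharpness of the step-size bound

Only Step 1 used the accretivity of $A$ and the bound on $V$. We can therefore also recover the criterion of [6, Theorem 2], without assuming that $A+B$ is invertible. For its converse direction we require $A$ to be densely defined.

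**Theorem 2.** *Let $A$ and $B$ be any invertible operators, with $A$ densely defined, and let $\alpha>0$. Then $\Gamma=(A+B)B^{-1}\alpha^{-1}$ is invertible and satisfies $\|I-\Gamma^{-1}A\|<1$ if and only if $\alpha<2\Re[A^{-1}+B^{-1}]$.*

*Proof.* Equations (3) and (4) still hold. If $\alpha<\alpha_{\max}$, then $\alpha_{\max}>0$, and Steps 2 and 3 give the stated properties of $\Gamma$.

Conversely, let $G$ be the continuous extension of $\Gamma^{-1}A$ to $\mathcal H$, and suppose that $\rho:=\|I-G\|<1$. Then $G$ is invertible. By (3), $KG=\alpha I$ on $D(A)$, and hence everywhere, so $K=\alpha G^{-1}$. For a unit vector $z$, it follows that $Kz-\alpha z=(I-G)Kz$ and $\alpha=\|GKz\|\le2\|Kz\|$. The equality in (4) now gives

$$\alpha\big(2\Re\langle z,Kz\rangle-\alpha\big)\ge(1-\rho^2)\|Kz\|^2\ge(1-\rho^2)\alpha^2/4 .$$

Taking the infimum over $z$ yields $\alpha_{\max}>\alpha$. ∎

Density is automatic when $A$ is invertible and accretive. Indeed, $A+I$ is invertible by Theorem 1 with $V=0$. If $y\perp D(A)$ and $u=(A+I)^{-1}y$, then $0=\Re\langle u,y\rangle\ge\|u\|^2$, so $y=0$.

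### A.3. Uniqueness among first-order preconditioners

The following is [6, Theorem 3], with the range of $\alpha$ made exact. The space need not be separable, and the coefficients need not be invertible. We use the fact that a bounded operator with positive real part is invertible, which is Step 2 applied to that operator in place of $K$.

**Theorem 3.** *Let $\mathcal H$ be complex, let $B=I-V$ with $\|V\|<1$, and fix bounded operators $P,Q,R$. Define*

$$M_A:=I-\big[P(A+B)^{-1}Q+R\big]A .$$

*Then $\|M_A\|<1$ for all bounded $A$ with $\Re[A]>0$ if and only if $R=0$, $P=pB$ and $Q=qI$, for scalars $p,q$ whose product $\alpha=pq$ is real and satisfies $0<\alpha\le2\Re[B^{-1}]$.*

*Proof.* Such an $A$ is invertible, with $\Re[A^{-1}]\ge\Re[A]/\|A\|^2>0$. The stated conditions therefore give $\alpha<\alpha_{\max}$, and they are sufficient by Theorem 1.

For necessity, let $A$ be any bounded accretive operator. Then $\Re[A+B]>0$, so $M_A$ is defined, and $M_{A+\varepsilon I}\to M_A$ as $\varepsilon\downarrow0$. Hence $\|M_A\|\le1$.

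**The additive term.** Take $A=kI$ and let $k\to\infty$. As $k(kI+B)^{-1}\to I$, the operator $kR$ must stay bounded, so $R=0$. Neither $P$ nor $Q$ is zero, since otherwise $M_A=I$ for every $A$.

**The two factors.** Take $A=s\,x\langle x,\cdot\rangle$, with $\|x\|=1$ and $s>0$. Then $M_A$ fixes every $y\perp x$, so

$$\|y+\tau M_Ax\|^2\le\|y\|^2+|\tau|^2\qquad\text{for all }\tau\in\mathbb C.$$

The terms of first order in $\tau$ force $M_Ax\perp y$. Thus $M_Ax=x-sPv_s$ is a multiple of $x$, where $v_s:=(A+B)^{-1}Qx$. Using $Bv_s=Qx-s\langle x,v_s\rangle x$, we find

$$Pv_s=PB^{-1}Qx-s\langle x,v_s\rangle PB^{-1}x\ \in\ \mathbb Cx .$$

As $s\to0$ we have $v_s\to B^{-1}Qx$. The limit shows that the first term lies in $\mathbb Cx$, and therefore so does the second. Dividing the second by $s$ and passing to the limit, we obtain

$$PB^{-1}Qx\in\mathbb Cx,\qquad \langle x,B^{-1}Qx\rangle\,PB^{-1}x\in\mathbb Cx. \tag{5}$$

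By homogeneity, (5) holds for every $x$.

Since $B^{-1}Q\neq0$ and $\mathcal H$ is complex, the form $\langle x,B^{-1}Qx\rangle$ is non-zero at some $x_0$. Along each real line $x+\tau x_0$ it is then a non-zero polynomial, so it is non-zero on a dense set. By continuity, $PB^{-1}x\in\mathbb Cx$ for all $x$. An operator that preserves every line is a scalar, so $P=pB$ with $p\ne0$. The first part of (5) then gives $pQ=\alpha I$ for some complex $\alpha\neq0$.

**The scalar.** Take $A=\zeta^{-1}I$ with $\Re\zeta>0$. Then $M_A=I-\alpha K^{-1}$ with $K=\zeta I+B^{-1}$. For a unit vector $z$, the inequality $\|Kz-\alpha z\|\le\|Kz\|$ expands to

$$|\alpha|^2\le2\Re(\bar\alpha\zeta)+2\Re\big(\bar\alpha\langle z,B^{-1}z\rangle\big).$$

Thus $\Re(\bar\alpha\zeta)$ is bounded below on the right half-plane, which makes $\alpha$ real and positive. Letting $\zeta\to0$ gives $\alpha\le2\Re[B^{-1}]$. ∎

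If one value of $\alpha$ is to serve for every $V$, the admissible range is exactly $0<\alpha\le1$. Theorem 1 shows that these values work for all invertible accretive $A$, bounded or not. The choice $B=(1+r)I$ with $r\uparrow1$ in Theorem 3 excludes all larger ones.
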